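# Variance Reduced Expectation Maximization for Hidden Markov Models without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction speeds up Expectation-Maximization (EM) when the data are independent. For a hidden Markov model observed along one sequence of length $N$, the expected statistics at one position can depend on all the data, and existing guarantees for subsampling rely on the posterior forgetting its past. We give a variance reduced algorithm that needs no such assumption. Up to factors polynomial in the model size, it reaches a point that is stationary at the statistical precision $N^{-1/2}$ in time $N^{7/4+\delta}$, for any $\delta>0$, using only first derivatives. The batch guarantee is $N^2$. We prove that the exponent $7/4$ is optimal among randomized first-order algorithms, so dependent data are strictly harder than independent data, where $3/2$ is attainable. Control variates of order $p$ lower the exponent to $3/2+1/(2p+2)$. As a further consequence, $T\le N$ iterations of regularized Baum–Welch on a fixed model can be run in time $N^{1+\delta}\sqrt T$ instead of $NT$.

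## 1 Introduction

Every iteration of batch EM [8] reads the whole data set. Chen, Zhu, Teh and Zhang [7] showed how to avoid this cost. Their algorithm, sEM-vr, stores an occasional full E-step as a control variate and corrects it by sampling. Later work gave global rates [15], and SPIDER-EM [10] finds an $\epsilon$-stationary point with $O(N+\sqrt N\epsilon^{-2})$ single-datum E-steps. These results require the log-likelihood to be a sum of $N$ separately computable terms with Lipschitz E-steps.

One of the oldest uses of EM, the Baum–Welch algorithm for a hidden Markov model (HMM) [3], has neither property. The usual remedy is to sample short windows of the sequence and to assume that the posterior forgets what lies outside them [1, 11]. Forgetting is slow when states are persistent, and it can fail altogether when some transitions or emissions are impossible. The Lipschitz constant of the normalized E-step can then be of order $N$. It is not evident that subsampling can help in this case.

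We show that it can, and we determine by how much. The table gives the cost of reaching precision $\epsilon=N^{-1/2}$, the size of the normalized score at the true parameter of a regular model. It omits factors $N^\delta$ and factors polynomial in the model parameters.

| Data | Method | Cost |
|---|---|---|
| independent | SPIDER-type methods [9, 10] | $N^{3/2}$ |
| one sequence | batch EM with a gradient M-step | $N^2$ |
| one sequence | first-order control variates (Theorem 2) | $N^{7/4}$ |
| one sequence | every first-order method (Theorem 3) | at least $N^{7/4}$ |
| one sequence | order-$p$ control variates (Theorem 2) | $N^{3/2+1/(2p+2)}$ |

Our algorithm never cuts the sequence. It applies the control variate to the log-potentials of the chain, inside the sum over hidden paths, and then merges neighbouring positions exactly. Repeating this gives a hierarchy of shorter chains that retain long-range dependence. The cost of maintaining them is proportional to the distance the parameters travel.

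## 2 Background

### 2.1 EM Algorithm on a Chain

Let $h=(h_0,\dots,h_N)\in[K]^{N+1}$ be the hidden path and $\theta\in\mathbb R^d$ the parameter. The log-likelihood is

$$\ell(\theta)=\log\sum_h\exp\sum_{t=1}^N a_t(h_{t-1},h_t;\theta). \tag{1}$$

For an HMM, $a_t(j,k;\theta)=\log P_\theta(j\to k)+\log p_\theta(x_t\mid k)$, with the initial law absorbed into $a_1$. We call the $K\times K$ matrix of functions $a_t$ a *link*, and a sequence of links a *chain*. An entry may be identically $-\infty$, provided that $\ell$ is finite.

Fix an integer $p\ge1$. A function $f$ has *scale* $b$ on an open convex set if $\|\nabla^rf\|\le b^r$ there for $r=1,\dots,p+1$. These are Euclidean operator norms, and for $r=p+1$ we mean the Lipschitz constant of $\nabla^pf$. A chain has scale $b$ if all its finite entries do. Our only structural assumption is that the given chain has scale $L$ on $\mathbb R^d$.

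The E-step forms $Q(\theta';\theta)=\mathbb E\sum_ta_t(h_{t-1},h_t;\theta')$ under the posterior at $\theta$. Its gradient at $\theta'=\theta$ is $\nabla\ell(\theta)$, and Jensen's inequality gives

$$\ell(\theta')-\ell(\theta)\ \ge\ Q(\theta';\theta)-Q(\theta;\theta)\ \ge\ \langle\nabla\ell(\theta),\theta'-\theta\rangle-\tfrac12NL^2\|\theta'-\theta\|^2 . \tag{2}$$

We call $\theta$ *$\epsilon$-stationary* if $\|\nabla\ell(\theta)\|\le N\epsilon$. Let $\Delta\ge(\sup\ell-\ell(\theta_0))/N$, where $\theta_0$ is the starting point.

An *order-$p$ call* at $(t,\theta)$ returns the entries of $a_t$ and their derivatives up to order $p$. We count both calls and arithmetic operations, with $\exp$ and $\log$ at unit cost. A batch E-step takes $N$ first-order calls. By (2), batch EM with a gradient M-step needs $O(N+NL^2\Delta/\epsilon^2)$ calls.

### 2.2 Stochastic EM with Variance Reduction

If $a_t(j,k;\theta)$ does not depend on $j$, the hidden variables are independent and $\ell$ is a sum of $N$ terms that are $O(L^2)$-smooth. The change in $\nabla\ell$ since the last full pass can then be estimated from a few terms [7], and $O(N+\sqrt NL^2\Delta/\epsilon^2)$ calls suffice [9].

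Now suppose that there are two states and the chain never switches between them. The posterior log-odds are then a sum of $N$ terms. An error of order one in this sum, which is an error of order $1/N$ in the average, can change the whole E-step. General chains can show this behaviour at every length scale.

## 3 Variance Reduction on a Chain

### 3.1 Algorithm Description

Two adjacent links can be merged without changing (1):

$$(a\otimes a')(j,k)=\log\sum_l\exp\big(a(j,l)+a'(l,k)\big).$$

Choose an integer $J$, let $m=\lceil N^{1/J}\rceil$, and pad the chain with identity links to length $N'=m^J\le2^JN$. Call the result $\mathcal C_0$. The algorithm stores anchors $y_1,\dots,y_J$ and chains $\mathcal C_1,\dots,\mathcal C_J$, where $\mathcal C_i$ has $N'/m^i$ links. We write $\ell_i$ for the function (1) of $\mathcal C_i$. The radii $R_i$ are specified in Sec. 3.3.

---

**Variance Reduced Forward Pass**

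*Coarsen$(\mathcal C,y)$.* For each group of $m$ consecutive links $a_t$ of $\mathcal C$:

1. Compute the degree-$p$ Taylor polynomials $\bar a_t$ at $y$. Infinite entries stay infinite.
2. Draw one index $t^*$ uniformly from the group, and set
$$\tilde a_t=\bar a_t+m\,\mathbb I(t=t^*)\,(a_t-\bar a_t). \tag{3}$$
3. Replace the group by the $\otimes$-product of its $\tilde a_t$.

*Query$(\theta)$.*

1. Find the least $i$ with $\|\theta-y_i\|\ge R_i$. On the first query take $i=1$.
2. If there is one, then for $i'=i,\dots,J$ set $y_{i'}=\theta$ and $\mathcal C_{i'}=\text{Coarsen}(\mathcal C_{i'-1},\theta)$.
3. Return $\ell_J(\theta)$.

---

A link of $\mathcal C_i$ is stored as $m$ matrices of polynomials and a pointer to one link of $\mathcal C_{i-1}$. Truncated degree-$p$ series in $d$ variables can be recentered, multiplied, and composed with $\exp$ or $\log$ in $O_p(d^p)$ operations. Hence the Taylor polynomial of any stored link, at any point, costs at most one call and $O_p(JmK^3d^p)$ operations. We call this a *link evaluation*.

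### 3.2 Related Works

Eq. (3) adapts the estimator of sEM-vr [7]. The closest work on HMMs is that of Sidrow et al. [20], who combine a partial E-step with a variance reduced M-step. They prove convergence but, to our knowledge, no complexity improvement. Online EM for HMMs [5, 17], buffered subsampling [1, 11] and local analyses of Baum–Welch [22] rely on mixing or forgetting. Compression accelerates the forward pass on finite alphabets without such assumptions, by a logarithmic factor in the worst case [18].

Several of our ingredients come from elsewhere. Taylor control variates are used in subsampling MCMC for independent data [2, 19], and nested anchors in [23]. Associative merging underlies parallel HMM inference [13]. A hierarchy of local expansions is the idea behind the fast multipole method [12]. The outer loop in Sec. 3.4 is compass search [16].

Our lower bound hides a path, as in [4, 21], and uses a simulation argument in the style of [6]. See [14] for recent low-dimensional bounds of this kind, and [24] for directions hidden in averages of many terms. The new feature is that the posterior turns small fluctuations in the *values* of the potentials into gradients.

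### 3.3 Amortized Cost

**Theorem 1.** *Fix $p\ge1$ and $\delta,c>0$. Suppose*

> *(a) the chain has scale $L$;*
> *(b) there are $T\le N^c$ queries $\theta_1,\dots,\theta_T$, chosen adaptively, with path length $S=\sum_n\|\theta_{n+1}-\theta_n\|$;*
> *(c) the tolerance $G$ is at least $N^{-c}$.*

*Then $J$ and the radii can be chosen so that, with probability at least $1-1/N$, every answer is within $G$ of $\ell(\theta_n)$. The number of order-$p$ calls is*

$$O\big(N^\delta(N+T+\omega NLS)\big),\qquad \omega=\max\{1,\ N/G,\ dN/G^2\}^{1/(2p+2)}. \tag{4}$$

*The number of operations is at most $O(K^3d^p)$ times this bound. Constants depend only on $p,\delta,c$.*

**Remarks.** No property of the posterior enters (4). The bound suits ascent methods because their gain dominates the square of their step, so that $T$ steps have total length $O(\sqrt T)$.

We need two lemmas. The first says that merging increases the scale by a factor independent of the number of paths.

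**Lemma 1.** *If $f_1,\dots,f_n$ have scale $b$, then $f=\log\sum_ie^{f_i}$ has scale $C_pb$, where $C_p\ge 1$ depends only on $p$.*

*Proof.* Let $I$ be random with $\mathbb P(I=i)=e^{f_i-f}$. By Faà di Bruno's formula, $\nabla^rf[u_1,\dots,u_r]$ is a sum over the partitions of $[r]$. Each term is the joint cumulant of the variables $\nabla^{|B|}f_I[u_B]$, one for each block $B$. For unit vectors these variables are bounded by $b^{|B|}$, so the term is $O_p(b^r)$. For $r=p+1$ this holds almost everywhere, which bounds the Lipschitz constant. $\square$

The second lemma takes the place of forgetting. If the noise is small along each fixed path, then its effect on the likelihood is small, whatever the posterior.

**Lemma 2.** *Let $q$ be a fixed distribution on paths. Let $E(h)$ be random variables with $\mathbb Ee^{\lambda E(h)}\le e^{\lambda^2v/2}$ for all $h$ and all real $\lambda$. Put $X=\log\sum_hq(h)e^{E(h)}$. If $g,\Lambda>0$ and $v\le\min\{g,g^2/(2\Lambda)\}$, then $\mathbb P(|X|>g)\le2e^{-\Lambda}$.*

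*Proof.* For $\lambda\ge1$, both $z^\lambda$ and $z^{-\lambda}$ are convex on $z>0$. Hence $\mathbb Ee^{\pm\lambda X}\le\sum_hq(h)\mathbb Ee^{\pm\lambda E(h)}\le e^{\lambda^2v/2}$. Take $\lambda=\max\{1,2\Lambda/g\}$, so that $\lambda v\le g$. Markov's inequality bounds each tail by $e^{-\lambda g/2}\le e^{-\Lambda}$. $\square$

*Proof of Theorem 1.* Rescale $\theta$ so that $L=1$. Set $J=\lceil2/\delta\rceil$, $g=G/(2J)$, and

$$\Lambda=d\log(1+8N'/g)+\log(2JN^{c+1}),\qquad \beta=\min\Big\{1,\Big(\frac{\min\{g,\ g^2/(2\Lambda)\}}{N'm}\Big)^{\frac1{2p+2}}\Big\}.$$

Let $b_i=(3C_pm)^i$ and $R_i=\beta/b_{i-1}$. Let $U_i$ be the intersection of the open balls $B(y_{i'},R_{i'})$ over $i'\le i$. It is convex and contains $y_i$. After step 2 of Query, the query point lies in $U_J$.

*Scale.* We claim that $\mathcal C_i$ has scale $b_i$ on $U_i$. This holds for $i=0$ with $U_0=\mathbb R^d$. Assume it for $i-1$, and write $b=b_{i-1}$ and $e_t=a_t-\bar a_t$. Taylor's theorem gives

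$$\|\nabla^re_t\|\le b^{p+1}R_i^{p+1-r}=b^r\beta^{p+1-r}\quad\text{on }U_i,\qquad 0\le r\le p+1. \tag{5}$$

Along any admissible path through one group,

$$\sum_t\tilde a_t=\sum_ta_t+\Big(m\,e_{t^*}-\sum_te_t\Big). \tag{6}$$

By (5), the $r$-th derivative of (6) has norm at most $3mb^r\le(3mb)^r$ for $r\ge1$. Lemma 1 now proves the claim.

*Error.* Condition on everything before one construction of $\mathcal C_i$, and fix $\theta\in U_i$. Let $q$ be the posterior of $\mathcal C_{i-1}$ at $\theta$, and let $E(h)$ be the sum over all groups of the bracket in (6). Merging is exact, so

$$\ell_i(\theta)-\ell_{i-1}(\theta)=\log\sum_hq(h)e^{E(h)}.$$

For fixed $h$, the brackets are independent and centered. There are at most $N'/m$ of them, and each ranges over an interval of length $2m\beta^{p+1}$. By Hoeffding's lemma, Lemma 2 applies with $v=N'm\beta^{2p+2}$.

The function $\ell_i-\ell_{i-1}$ is $4N'b$-Lipschitz on $U_i$, and $R_i\le1/b$. So $U_i$ has a $g/(4N'b)$-net of at most $(1+8N'/g)^d$ points. A union bound gives $\sup_{U_i}|\ell_i-\ell_{i-1}|\le2g$, except with probability $1/(JN^{c+1})$. There are at most $JT$ constructions. Thus, with probability at least $1-1/N$, every answer has error at most $2gJ=G$. The bound is uniform on each $U_i$, so it covers adaptive queries.

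*Cost.* Rebuilding from level $i$ takes $O(N'/m^{i-1})$ link evaluations. After the first query, level $i$ triggers a rebuild only when the path has advanced by at least $R_i$ since $y_i$ was last set. This happens at most $S/R_i$ times. The number of link evaluations is therefore

$$O\Big(N+T+\sum_{i=1}^J\frac{N'}{m^{i-1}}\cdot\frac{S(3C_pm)^{i-1}}{\beta}\Big)=O(N+T+NS/\beta).$$

Finally, $m=O(N^{\delta/2})$ and $\Lambda=O(d\log N)$ give $m/\beta=O(N^\delta\omega)$. $\square$

### 3.4 Global Convergence

Since $\ell$ can have curvature of order $N^2$, moderately accurate values need not give accurate gradients. However, (2) bounds the curvature on one side, and this lets us certify stationarity from values alone.

**Theorem 2.** *Fix $p\ge1$ and $\delta>0$. Suppose*

> *(a) the chain has scale $L$, and $d,\Delta\le N$;*
> *(b) $\bar\epsilon=\epsilon/L$ lies in $[1/N,1]$.*

*Then there is an algorithm that, with probability at least $1-1/N$, returns an $\epsilon$-stationary point $\hat\theta$ with $\ell(\hat\theta)\ge\ell(\theta_0)$. It makes*

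$$O\Big(d^3N^{1+\delta}\Big[1+\frac{\Delta}{\bar\epsilon}\max\Big\{\frac1{\bar\epsilon^2},\frac1{N\bar\epsilon^4}\Big\}^{\frac1{2p+2}}\Big]\Big) \tag{7}$$

*order-$p$ calls, and the number of operations is at most $O(K^3d^p)$ times this bound. In particular, if $\epsilon=N^{-1/2}$, $L\ge1$, and $K,d,L,\Delta\le N^{o(1)}$, both counts are at most $N^{3/2+1/(2p+2)+\delta+o(1)}$.*

*Proof.* Rescale so that $L=1$ and $\epsilon=\bar\epsilon$. Let $r=\epsilon/(2\sqrt d)$, and use Theorem 1 with $G=Nr^2/4$. In each round, query the current point $\theta$ and its $2d$ neighbours at distance $r$ along the coordinate axes. If the answer at some neighbour exceeds the answer at $\theta$ by more than $Nr^2$, move there. Otherwise return $\theta$.

Suppose that all answers are accurate. Each move increases $\ell$ by more than $Nr^2/2$, so there are at most $1+2\Delta/r^2$ rounds, and we impose this as a cap. At termination, no neighbour exceeds $\ell(\theta)$ by more than $3Nr^2/2$. By (2), $r|\partial_k\ell(\theta)|\le2Nr^2$ for each $k$. Hence $\|\nabla\ell(\theta)\|\le2Nr\sqrt d=N\epsilon$.

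Consecutive queries are at most $2r$ apart, so

$$T=O(d+d^2\Delta/\epsilon^2),\qquad S=O(\sqrt d\,\epsilon+d^{3/2}\Delta/\epsilon).$$

Let $\omega'=\max\{\epsilon^{-2},\epsilon^{-4}/N\}^{1/(2p+2)}$. Then $\omega=O(d^{3/4}\omega')$, $\epsilon\omega'\le1$, and $\epsilon^{-2}\le N/\epsilon$. Substituting into (4) gives (7). $\square$

**Comparison with batch EM:** For a fixed model and $\epsilon\ge N^{-1/2}$, the batch bound of $\epsilon^{-2}$ passes becomes $\epsilon^{-1-1/(p+1)}$ passes, up to $N^\delta$. For $1/N\le\epsilon\le N^{-1/2}$, first derivatives already give the cost $N^{3/4+\delta}\epsilon^{-2}$.

**Comparison with SPIDER-EM:** As $p$ grows, (7) approaches $N/\epsilon$. This equals the independent-data rate $\sqrt N\epsilon^{-2}$ at $\epsilon=N^{-1/2}$ and is smaller at higher precision. The price is the factor $d^p$.

### 3.5 Optimality

**Theorem 3.** *There is a constant $C$ such that the following holds for all large $N$. For every randomized algorithm making at most $N^{7/4}/6$ first-order calls, there is a chain such that*

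> *(a) $K=2$, the chain has scale $L$ for $p=1$, and $d,L,\Delta\le\log^CN$;*
> *(b) with probability at least $0.9$, the output is not $N^{-1/2}$-stationary.*

**Remarks.** The instances satisfy the assumptions of Theorem 2, so the first-order exponent is exactly $7/4$. Under the same bounds on $d,L,\Delta$, independent data need only $N^{3/2+o(1)}$ calls. The algorithm may use unlimited computation and may query any link at any point.

The proof is in Appendix A. Two smooth functions that agree to first order at a point can differ by $R^2$ at distance $R$. Summed over $N$ positions with random signs, such differences shift the posterior log-odds by $\sqrt NR^2$. This is of order one when $R=N^{-1/4}$. We build a hidden ascending path of length about $\sqrt N$ on which each stretch of length about $R$ requires learning new log-odds. There are $N^{3/4}$ stretches, and each costs $\Omega(N)$ calls.

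## 4 Applications

### 4.1 Maximum Likelihood for Categorical HMMs

Take an HMM on a finite alphabet, with a fixed initial law and any pattern of allowed transitions and emissions. Parameterize each row of the two probability tables by softmax logits. By Lemma 1 the chain has scale $O_p(1)$ for every $p$, and we may take $\Delta=-\ell(\theta_0)/N$. The derivative in a transition logit is $n_{jk}-P_{jk}\sum_ln_{jl}$, where $n$ denotes the expected counts, and similarly for emissions. So stationarity measures the residual of the Baum–Welch fixed-point equations. Theorem 2 applies to every observed sequence of positive probability, with no lower bound on the transition or emission probabilities.

### 4.2 Running Baum–Welch Itself

Now let $\theta$ list the logarithms of the $d$ allowed probabilities. Eq. (1) defines $\ell$ for all $\theta\in\mathbb R^d$, the chain has scale $\sqrt2$ for every $p$, and $\nabla\ell$ is the vector $n$ of expected counts. With pseudo-count $\alpha N$, the M-step normalizes $n+\alpha N$ within each row. Here let $N\Delta$ bound the possible increase of $\ell(\theta)+\alpha N\sum_k\theta_k$ over normalized parameters.

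**Corollary 1.** *Fix $\delta,c>0$ and let $d,T,1/\alpha,1/\eta\le N^c$, with $\eta\le1$. There is $p=p(\delta,c)$ such that, with probability at least $1-1/N$, one can perform $T$ Baum–Welch iterations, each with Euclidean error at most $\eta$ in its expected counts, in*

$$O\big(K^3d^{p+1}N^\delta(N+T+NS)\big)$$

*operations. Here $S$ is the path length of the iterates. If $\eta\le\alpha N/(12T)$, then $S\le Y+\sqrt{TY}$ with $Y=1+6\Delta/\alpha$.*

For fixed $K,d,\alpha,\Delta$ and $T\le N$, the cost is $O(N^{1+\delta}\sqrt T)$.

*Proof.* Each second derivative $\partial_k^2\ell$ is the variance of a count, so it is at most $N^2$. Take forward differences with step $s=\eta/(N^2\sqrt d)$ and tolerance $G=s\eta/(4\sqrt d)$. Each count then has error at most $sN^2/2+2G/s=\eta/\sqrt d$. Clip negative estimates to zero. This uses $d+1$ queries and adds at most $2ds$ to the path length per iteration. For large $p$ we have $\omega\le N^{\delta/2}$, and Theorem 1 with $\delta/2$ gives the cost.

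Let $u$ be one step in $\theta$, and let $\hat n_k\ge\alpha N$ be the estimated counts including pseudo-counts. Row normalization gives $\sum_k\hat n_ke^{-u_k}=\sum_k\hat n_k$. By the first inequality in (2), the penalized objective increases by at least

$$\sum_k\hat n_k(u_k+e^{-u_k}-1)-\eta\|u\|\ \ge\ \tfrac13\alpha N\min\{\|u\|^2,\|u\|\}-\eta\|u\|.$$

We used $z+e^{-z}-1\ge\frac13\min\{z^2,|z|\}$ and the subadditivity of $z\mapsto\min\{z,\sqrt z\}$.

Let $Y'$ be the sum of $\min\{\|u\|^2,\|u\|\}$ over all steps. Cauchy–Schwarz gives $S\le Y'+\sqrt{TY'}\le2Y'+T$. Summing the gains gives

$$Y'\le3\Delta/\alpha+S/(4T)\le3\Delta/\alpha+Y'/2+1/4,$$

so $Y'\le Y$. $\square$

## 5 Conclusions and Discussions

Variance reduction for EM needs neither independence nor forgetting. At statistical precision, the first-order complexity of a single hidden Markov sequence has exponent $7/4$, and higher-order control variates approach the exponent $3/2$ known for independent data.

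The results concern long sequences and models of moderate size. The algorithm stores $O(NK^2d^p)$ numbers, and we have not tested it in practice. The lower bound is matched only for $p=1$ and precision $N^{-1/2}$. The other cases remain open, as does the dependence on $d$.

## A Proof of Theorem 3

Throughout, $N$ is large and $\tilde O$ hides fixed powers of $\log N$. Put

$$D=\lceil\log^2N\rceil,\qquad W=\lceil N^{1/4}\rceil,\qquad A=64\sqrt D.$$

We use coordinates $(z,y)=40\sqrt N\,\theta\in\mathbb R\times\mathbb R^D$, call $z$ *time*, and take $\theta_0=0$. In these coordinates a point is $N^{-1/2}$-stationary exactly when $\|\nabla\ell\|\le1/40$. The chain has scale $\tilde O(1)$ in $\theta$ if its entries have gradient $\tilde O(N^{-1/2})$ and gradient Lipschitz constant $\tilde O(1/N)$ in $(z,y)$.

### A.1 Mesas and Pulls

Let $\chi(r)$ equal $1$ on $[0,\frac12]$, $1-8(r-\frac12)^2$ on $[\frac12,\frac34]$, $8(1-r)^2$ on $[\frac34,1]$, and $0$ afterwards. Then $|\chi'|\le4$ and

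$$\min\{\chi,1-\chi\}\le|\chi'|/8. \tag{8}$$

A *mesa* is a function $H(z)\,\chi(\|y-c(z)\|/\rho(z))$, with height $H$, center $c$ and radius $\rho$. Its *ball* is $\|y-c\|\le\rho$, and its *top* is $\|y-c\|\le\rho/2$.

A mesa at rest with radius $\rho\ge W$ may carry a *pull* $\Pi$, controlled by a switch $\sigma(z)\in[0,1]$. In coordinates centered at the mesa, a *plain* pull is

$$\sigma(z)\int_{\|y\|}^\infty\min\{v,\ 4\sqrt D,\ (\rho-v)_+\}\,dv.$$

A *gated* pull, with offsets $o\in\mathbb R^D$, is the plain pull plus

$$\sum_{i=1}^D\log\cosh\Big(\sigma(z)\,\chi(\|y\|/\rho)\,(y_i/2+o_i)\Big). \tag{9}$$

Both vanish outside the ball. If $\|o\|_\infty\le\log N$, the $y$-gradient of (9) has norm at most $\sqrt D/2+2\sqrt D+4\|o\|_1/\rho\le3\sqrt D$, and $|\partial\Pi/\partial\sigma|\le5\sqrt D\rho$. We switch $\sigma$ between $0$ and $1$ over time $40\sqrt D\rho$, with a triangular rate profile. Thus

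$$\|\nabla_y\Pi\|\le7\sqrt D,\qquad|\partial_z\Pi|\le1/4. \tag{10}$$

For $\sigma=1$ and $\|y\|\le4\sqrt D$, a gated pull equals $\sum_i[\log\cosh(y_i/2+o_i)-y_i^2/2]$ plus a constant. This is $\frac34$-strongly concave. Its maximizer $y^*$ has coordinates $\zeta(o_i)$, where $\zeta(o)$ solves $\zeta=\frac12\tanh(\zeta/2+o)$. We have $|\zeta|\le\frac12$, and $\zeta'$ is bounded below by a positive constant on $[-2,2]$.

### A.2 The Instance

A *stage* is an interval of time in which the innermost mesa, called the parent, is replaced by a mesa of the same radius $\rho$ at a new location. A *small* stage has $(\rho,\rho_0)=(W,1)$, and a *large* stage has $(\rho,\rho_0)=(200W^2,W)$. The sum of all heights grows at rate $2$. Unless stated otherwise, all growth goes to the innermost mesa and nothing else changes. The steps are as follows.

1. Switch on the parent's pull. It is gated in a small stage and plain in a large one.
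2. *Birth.* Add a child of radius $\rho_0$ and height $0$. Center it at $y^*$ in a small stage, and at the parent's center in a large one. Over one unit of time, shift the growth rate linearly from parent to child. Wait until the child has height $A\rho_0$.
3. In a large stage, switch off the pull and run $W$ consecutive small stages starting from the child. Call the resulting mesa the child.
4. *Flight.* Draw a fresh uniform unit vector $u$. Displace the child by $wu$ and give it radius $\rho_0+w/25$, as $w$ goes from $0$ to $\rho/4$.
5. In a small stage, switch off the pull.
6. *Transfer.* Move all the parent's height to the child, at rate $\lambda(z)\ge0$. Use rounds lasting twice the child's radius, with triangular rate profiles. Each round doubles the child's height by transfer or exhausts the parent.
7. Continue the flight until the radius is $\rho$.

Each flight starts and ends at rest and cruises at speed $w'=1/(2A)$. It accelerates uniformly for a time equal to its initial radius, and decelerates uniformly for a time equal to its final radius. All timings are deterministic.

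At time $0$ there is one mesa, with center $0$, radius $200W^2$ and height $200AW^2$. Run $W^2$ large stages, ending at time $Z$. Then reduce the growth rate linearly to zero over one unit of time.

Let $B(z)=-z$ for $z\ge0$. Let $B'=1$ for $z\le-1$, with $B'$ linear in between. For $z\le0$ the initial mesa is at rest and grows at rate $1-B'$. Define

$$F_1=B(z)+\text{all mesas}+\text{all pulls},\qquad F=F_1-\tfrac1{16}\sqrt{1+\|y\|^2}.$$

The schedule has the following properties.

- At any time there are at most three mesas and one pull. Each inner ball lies in the top of every outer mesa still present. Indeed, a small stage displaces its mesa by at most $26W$, and $26W^2+50W^2+W+2W^2\le100W^2$.
- Except for a child during birth, the innermost mesa satisfies $H\ge A\rho$, $\|c'\|+|\rho'|\le1/A$ and $\lambda\le H/\rho$. Transfers occur only when no pull is on.
- A transfer takes $O(\log N)$ rounds. So a small stage lasts $\tilde O(W)$, a large stage lasts $\tilde O(W^2)$, and $Z=\tilde O(N)$.
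- Every mesa satisfies $H=\tilde O(\rho^2)$. A child of a small stage has $H=O(A\rho)$ through its first flight. Heights accumulated within one large stage are $\tilde O(W^2)$. Greater heights, up to $\tilde O(W^4)$, occur only at radii of order $W^2$.

Accelerations are $O(1/\rho)$, and $|H''|=O(1+H/\rho^2)$. Let $F_0$ be $F$ without the sums (9). It follows that $\|\nabla F_0\|=\tilde O(\sqrt N)$, that $\nabla F_0$ is $\tilde O(1)$-Lipschitz, and that $\sup F-F(0)=\tilde O(N)$.

We now realize $F$ as a log-likelihood. Number the small stages $n=1,\dots,W^3$, with switches $\sigma_n$ and parent centers $c_n$. Take $D$ consecutive segments of $M=\lfloor N/D\rfloor$ positions, and independent standard Gaussians $\xi_{n,t}$. The states are $\pm1$, and the state may change only on entering a segment. For $t$ in segment $i$, the allowed entries are

$$a_t(j,k)=\frac{F_0}N+k\sum_n\sigma_n(z)\,\chi\Big(\frac{\|y-c_n\|}W\Big)\Big(\frac{(y-c_n)_i}{2M}+\frac{\xi_{n,t}}{\sqrt M}\Big). \tag{11}$$

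Leftover positions carry $F_0/N$ only. Let the offset $o_{n,i}$ be $M^{-1/2}$ times the sum of $\xi_{n,t}$ over segment $i$. Summing over the state of each segment produces (9), so $\ell=F+\text{constant}$.

With probability $1-o(1)$, all $|\xi_{n,t}|$ and $|o_{n,i}|$ are at most $\log N$, and for each $n$ at least $3D/4$ offsets lie in $[-2,2]$. Call this event $\mathcal E$. On $\mathcal E$, the noise term in (11) has gradient Lipschitz constant $\tilde O(M^{-1/2}W^{-2})=\tilde O(1/N)$. The other terms satisfy the same bound, and all gradients are $\tilde O(N^{-1/2})$. So condition (a) of the theorem holds on $\mathcal E$.

### A.3 Location of the Stationary Points

**Lemma 3.** *On $\mathcal E$, if $\|\nabla F(z,y)\|\le1/40$, then $z>Z$ and $y$ lies in the ball of the final mesa.*

*Proof.* For $z\le0$, we have $\partial_zF=1$ on the top of the initial mesa. Elsewhere the radial derivative is at most $-1/32$. For $z>Z$, we have $\partial_zF=-1$ outside the final ball. For $0\le z\le Z$ it suffices to rule out $\|\nabla F_1\|\le1/8$. Suppose that this inequality holds.

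*Outside a birth step.* Off the innermost ball, (10) gives $\partial_zF_1\le-3/4$. On that ball the outer mesas are flat, so (10) gives $(H/\rho)|\chi'|\le8\sqrt D$ for the innermost mesa. Hence $|\chi'|\le1/8$, and $\min\{\chi,1-\chi\}\le1/64$ by (8). If $\lambda>0$ there is no pull, so

$$\lambda\min\{\chi,1-\chi\}\le(H/\rho)|\chi'|/8\le1/64.$$

The motion of the mesa contributes at most $8\sqrt D/A=1/8$ to $|\partial_zF_1|$. Therefore

$$\big|\partial_zF_1-\big(-1+2\chi-\lambda(1-\chi)\big)\big|\le\tfrac18+\tfrac14.$$

This gives $\partial_zF_1<-1/2$ if $\chi\le1/64$, and $\partial_zF_1>1/2$ if $\chi\ge63/64$. Both are contradictions.

*During a birth step.* Center the coordinates at the parent, whose radius is $\rho$. On the child's top, $\partial_zF_1=1$. Outside the parent's ball, $\partial_zF_1=-1$. For $3\rho/4\le\|y\|\le\rho$, the argument above shows that the parent has $\chi\le1/64$, so $\partial_zF_1<-1/2$.

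It remains to consider $\|y\|\le3\rho/4$ off the child's top. In a large stage all terms are radially non-increasing, and the pull has radial derivative at most $-1$. In a small stage with $\|y\|\ge4\sqrt D$, the child vanishes and the radial derivative is at most $-4\sqrt D+3\sqrt D$. In a small stage with $\|y\|\le4\sqrt D$, we have $\|y-y^*\|\ge1/2$. Strong concavity makes the derivative of the pull in the direction away from $y^*$ at most $-3/8$, and the child's derivative in that direction is non-positive. Each case is a contradiction. $\square$

### A.4 The Final Mesa Cannot Be Found

Treat the output as one more query, and fix the algorithm's random seed. The queries fit into $W^3$ consecutive phases of $\lfloor N/5\rfloor$ queries each.

Define a simulated run. In phase $n$, answer from (11) after deleting the child born in small stage $n$, every mesa born later, and every pull switched on later, including its signed terms in (11). These answers involve only randomness from before small stage $n$, together with $\xi_{n,t}$ at the positions queried in phase $n$.

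Call a mesa *hidden* in phase $n$ if it is born in a small stage $n'\ge n$. At each time, every deleted term is supported in the ball of a hidden mesa. So the simulated and true runs coincide unless some simulated query falls in such a ball. At most three mesas exist at the queried time, and each hidden one is of one of two types.

*Type 1: its center contains a term $wu$, where $u$ is a flight direction not yet used by the simulation, and its radius is at most $w/4$.* This holds once its small-stage flight has $w\ge5$, since then $1+w/25\le w/4$. It still holds for the first distance $5W$ of a subsequent large-stage flight, since $1.2W\le25(W-1)/4$. After that it holds for the direction of the large-stage flight.

The query and the rest of the center are jointly independent of $u$. A hit requires $u$ to lie in a given spherical cap of angular radius at most $\arcsin(1/4)$. This has probability at most $e^{-D/4}$.

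*Type 2: its small-stage flight has not reached $w=5$.* Its radius is then less than $2$. Its center is $y^*_{n'}$ plus a vector that does not involve the variables $\xi_{n',t}$. Condition on the history and on all randomness other than these variables. At most $N/5$ of them have been revealed, so at least $D/2$ segments have at most half of their variables revealed. The offsets of those segments are conditionally independent Gaussians with variance at least $1/2$.

A hit requires $\|y^*_{n'}-v\|\le2$ for a vector $v$ fixed by the conditioning. Then all but $D/8$ coordinates satisfy $|\zeta(o_{n',i})-v_i|\le\sqrt{32/D}$. On $\mathcal E$, at least $D/2-D/4-D/8=D/8$ of the segments above must therefore satisfy both this inequality and $|o_{n',i}|\le2$. By the lower bound on $\zeta'$, each does so with probability $O(D^{-1/2})$. So a hit occurs together with $\mathcal E$ with probability at most $2^D\,O(D^{-1/2})^{D/8}\le e^{-D}$.

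There are fewer than $N^2$ queries and $D\ge\log^2N$. Hence, with probability $1-o(1)$, the event $\mathcal E$ holds and no query hits a hidden ball. The two runs then coincide. The final mesa is hidden in every phase, so by Lemma 3 the output is not stationary. Averaging over the seed and the instance yields a fixed instance in $\mathcal E$ on which the algorithm fails with probability at least $0.9$. $\square$
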